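# Truthful Approximation Schemes for Coalitional Games with Private Execution Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A team must finish a sequence of tasks by a deadline, and each player privately knows the distribution of her execution time. The existing reward sharing mechanisms for this game need an optimal task assignment, which is NP-hard to find. We show that the usual remedy, optimising over a restricted range of assignments or lotteries, gives no useful guarantee unless NP = RP. We then design two mechanisms that are exactly incentive compatible, are optimal up to an additive $\epsilon$, and run in expected polynomial time for every fixed $\epsilon>0$. They apply to arbitrary independent distributions on a public list of durations, and to risk-neutral players whose realised rewards may be negative. The first, for players without execution costs, pays in expectation the Shapley value of a game within $\epsilon$ of the true one and has no expected deficit. The second allows private costs and is universally truthful. Both use execution verification to reward a *certificate* of success in place of success itself.

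## Introduction

A solution concept such as the Shapley value tells a group how to divide what it earns, once the worth of every coalition is known. In a real project there are two obstacles to knowing these worths. They depend on abilities that only the players know, and each of them is the optimum of a hard planning problem. The obstacles interact, because a player may profit from steering an approximate planner with a false report.

Zhao, Huang, Cohen and Grinshpoun (2019) studied the first obstacle. In their game, tasks are done in sequence, execution times follow private distributions, and a coalition is worth its best probability of meeting a deadline. They proposed a Shapley value with execution verification and a bonus (SEVB), which may distribute more than the project earns, and a VCG mechanism with execution verification (VCGEV). Both rely on exactly optimal assignments.

In this paper, we overcome the two obstacles together. We normalise the value of the project to one. Execution times are independent and lie in a public list, and players are risk neutral and can be charged. Our results are as follows.

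- **The standard approach fails** (Theorem 1). Suppose that a polynomial-time rule maximises the success probability over a range of lotteries fixed before the reports arrive. Unless NP = RP, it cannot guarantee success probability $m^{-1/2}$ with $m$ tasks, even when $0.9$ is attainable.
- **Shapley rewards can be paid truthfully and efficiently** (Theorem 4). Without execution costs, an incentive compatible mechanism meets the deadline with probability within $\epsilon$ of the optimum. The expected rewards are exactly the Shapley value of a game within $\epsilon$ of the true one. In expectation, null players get nothing and there is no deficit.
- **Private costs can be handled** (Theorem 5). When costs are private too, a universally incentive compatible and individually rational mechanism has expected welfare within $\epsilon$ of the optimum.

Both mechanisms run in expected time $L^{\mathrm{poly}(1/\epsilon)}$ on inputs of length $L$. Neither the deadline nor the incentive constraints are relaxed.

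The idea is that a player cares about her execution time only through her reward. The designer is therefore free to reward something other than meeting the deadline. We construct a family of certificates, which are functions of the execution times that never exceed the indicator of success. The family does not depend on the reports, yet for every assignment and all distributions, one of its members is nearly tight in expectation. After a small random perturbation, the best pair of an assignment and a certificate can be found exactly, and this gives exact incentive compatibility.

### Related Work

Rewards that depend on observed execution were used by Porter et al. (2008), and later by Ramchurn et al. (2009), Stein et al. (2011), Conitzer and Vidali (2014), and Zhao, Ramchurn and Jennings (2016). Greco and Scarcello (2014) obtained truthful Shapley-based payments in a model where reported values can be verified directly. Our reward formulas adapt those of Zhao et al. (2019). The inverse-probability weighting in our first mechanism is familiar from decision markets (Chen et al. 2014).

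Maximising the probability of meeting a deadline goes back to Frank (1969). Cohen, Grinshpoun and Stern (2019) studied the assignment version. Li and Deshpande (2011) and Li and Yuan (2013) gave additive approximation schemes that stretch the deadline by a factor $1+\epsilon$. For the related knapsack problem, De (2018) kept the capacity exact for several classes of distributions. De, Khanna and White (2025) did so for all distributions, at the price of a larger overflow probability. These algorithms take the distributions as known. We are not aware of an earlier truthful approximation scheme for the problem.

Nisan and Ronen (2007) showed that approximation generally destroys the truthfulness of VCG, and that restricting the range can be very costly. Theorem 1 is in the spirit of their work and of Papadimitriou, Schapira and Singer (2008). It also covers the distributional ranges of Dobzinski and Dughmi (2009). Random perturbations were used for truthfulness by Dughmi and Roughgarden (2010) and Vöcking (2012), and our exact optimisation follows the smoothed analysis of Röglin and Teng (2009). By Theorem 1, perturbing the true objective cannot work here, so the objective has to be replaced first.

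The certificates borrow three ideas. Their scale is chosen with a concentration function inequality, a kind of tool also used by De (2018). Their rounding of partial sums resembles that of Meka and Zuckerman (2013) and Cohen, Shimony and Weiss (2015). Their polynomials come from Fourier smoothing followed by Taylor expansion, as in Kane, Nelson and Woodruff (2010).

## The Model

There are $m$ tasks, to be done in order, and an integer deadline $d$. The players $N=\{1,\dots,n\}$ are partitioned into nonempty groups $N_1,\dots,N_m$, where $N_k$ contains those who can do task $k$. The project is worth $1$ if its total time is at most $d$, and $0$ otherwise.

A public list $D$ of positive integers contains the possible execution times. The model of Zhao et al. (2019) corresponds to $D=\{1,\dots,d+1\}$, with $d+1$ standing for every time above $d$. Player $i$ has a private type $\theta_i=(f_i,c_i)$. Here $f_i$ is the distribution on $D$ of her execution time $E_i$, and $c_i\ge0$ is her cost if she is assigned her task. The times are independent. The *cost-free model* is the case where all costs are known to be zero.

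An assignment $\pi=(\pi_1,\dots,\pi_m)$ picks one player from each group. Its success probability and welfare are
$$P(\pi,f)=\Pr\Big[\sum_k E_{\pi_k}\le d\Big],\qquad W(\pi,\theta)=P(\pi,f)-\sum_k c_{\pi_k}.$$
The project may also be cancelled, with welfare zero. The worth $v(S,\theta)$ of a coalition $S$ is the largest welfare it can obtain by cancelling or by using only its own members. We omit $\theta$ when it is clear. The Shapley value $\mathrm{Sh}_i(v)$ is the expectation of $v(S_i\cup\{i\})-v(S_i)$, where $S_i$ is the set of players before $i$ in a uniformly random order.

**Definition 1.** A *mechanism* receives reports $\theta'$ and, possibly at random, chooses an assignment or cancels. Every assigned player performs her task, and her time $e_i$ is observed. Each player then receives a reward $x_i\in\mathbb R$. Her utility is $x_i-c_i$ if she was assigned, and $x_i$ otherwise.

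**Definition 2.** A mechanism is *incentive compatible* if a truthful report maximises each player's expected utility, whatever the others' types and reports. It is *universally* incentive compatible if this remains true for every fixed outcome of the mechanism's random choices. It is *individually rational* if a truthful player's expected utility is never negative.

We write $f_i^{e}$ for the point mass at time $e$. All input numbers are rational and written in binary, and a distribution is reported as a table over $D$. The input length is $L\ge n|D|$. Expected running times are over the mechanism's own randomness, for the worst fixed reports.

## The Failure of Range Restriction

**Question 1.** Can we run an existing mechanism with an approximation algorithm in place of the optimal assignment?

In general we cannot. Under VCGEV, an assigned player expects the success probability of the chosen assignment minus the worth of the other players. An unassigned player gets nothing.

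**Example 1.** There is one task, and two players finish it on time with probabilities $0.81$ and $0.89$. Suppose the algorithm rounds these down to one decimal place and breaks ties for player 1. Player 2 gets nothing if she is truthful. If she reports $0.9$, she is assigned and expects $0.89-0.81>0$.

The standard way to prevent this is to optimise exactly over a range that the reports cannot affect.

**Definition 3.** A *range maximiser* has a set $\mathcal R$ of lotteries over assignments and cancellation, and a bias $\beta:\mathcal R\to\mathbb R$. These may be random and may depend on the groups, $D$ and $d$, but not on the reports. It outputs a sample from a lottery $\nu\in\mathcal R$ that maximises the expected reported welfare plus $\beta(\nu)$.

**Question 2.** Does some polynomial-time range maximiser approximate the optimum?

The answer is again negative.

**Theorem 1.** *Unless NP = RP, no range maximiser with expected polynomial running time meets the deadline with probability at least $m^{-1/2}$ on all instances with $v(N)\ge0.9$ and $m$ sufficiently large. This holds in the cost-free model, with two players per task and polynomially bounded times.*

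The proof uses the following encoding of Max-Cut, which is verified in the appendix.

**Lemma 1.** *Given a simple graph on $s\ge2$ vertices, let $T=20s^2$. In polynomial time one can construct a cost-free instance with $D=\{1,\dots,2T+3\}$, deadline $s+2T+1$, and one task per vertex. Each task has two players, representing the two sides of a cut. Every assignment succeeds with probability*
$$P_0+\gamma\cdot(\text{size of its cut})\ \ge\ 0.9,$$
*where $P_0$ and $\gamma\ge1/(500s^4)$ do not depend on the assignment.*

*Proof of Theorem 1.* Suppose such a range maximiser exists, and take a graph on $s$ vertices, with $s$ large. Use $Q=10^6s^9$ blocks of $s$ tasks, so that $m=10^6s^{10}$. Take $D$ as in Lemma 1 and $d=m+2T+1$. Label the two players of each task $0$ and $1$, so that assignments are binary strings.

Draw a uniform string $\sigma\in\{0,1\}^m$ and a uniform block $j$, and define the distributions as follows.

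- In a task $k$ before block $j$, player $\sigma_k$ always takes time $1$. The other player takes time $2T+3$, which makes the project fail.
- Block $j$ carries the instance of Lemma 1. Player $a$ of task $k$ represents side $a\oplus\sigma_k$.
- After block $j$, every player takes time $1$.

This instance has $v(N)\ge0.9$. Let $\xi$ be the first $j-1$ blocks of $\sigma$. Fix a maximum cut, let $\omega$ be its success probability in Lemma 1, and let $\xi'$ be $\xi$ followed by the labels that represent this cut in block $j$. Given $j$, the string $\xi'$ is uniform.

Fix $\mathcal R$ and $\beta$, which are independent of $(\sigma,j)$. The bias is bounded above, since a maximiser exists. For a string $x$, let $\nu(x)$ be the probability that $\nu$ outputs an assignment beginning with $x$, and put
$$\Phi(x)=\sup_{\nu\in\mathcal R}\ \big(\omega\,\nu(x)+\beta(\nu)\big).$$
Extending $x$ cannot increase $\Phi$, and all values of $\Phi$ lie between $\sup\beta$ and $\sup\beta+1$. Telescoping over the blocks of a uniform string gives $\mathbb E[\Phi(\xi)-\Phi(\xi')]\le1/Q$.

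Call an assignment *bad* if it begins with $\xi$ but its block $j$ is not a maximum cut. Let $\hat\nu$ be the chosen lottery. Its objective value is at least $\Phi(\xi')$, because every assignment beginning with $\xi'$ succeeds with probability $\omega$. Its objective value is at most $\Phi(\xi)-\gamma\,\hat\nu(\text{bad})$, because assignments not beginning with $\xi$ fail. Hence
$$\Pr[\text{the output is bad}]\le\frac1{\gamma Q}\le\frac1{2000s^5}.$$
By the assumed guarantee, the output begins with $\xi$ with probability at least $m^{-1/2}=1/(1000s^5)$. So block $j$ of the output is a maximum cut with probability at least $1/(2000s^5)$. Repeating polynomially often, with a time limit given by Markov's inequality, puts Max-Cut in RP. ∎

Lemma 1 also shows that the assignments used by SEVB and VCGEV are NP-hard to compute. Moreover, unless NP = RP, no algorithm achieves additive error $\epsilon$ in expected time polynomial in both $L$ and $1/\epsilon$.

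## Certificates of Success

We now construct the objective that replaces the success probability. We use the following inequality of Esseen (1968); see also Petrov (1975, Chapter III). There is an absolute constant $A$, which we take to be a positive integer, with this property. If $X_1,\dots,X_m$ are independent, $X_k'$ is an independent copy of $X_k$, and $I$ is a closed interval of length $\ell>0$, then
$$\Pr\Big[\sum_kX_k\in I\Big]\le A\Big(\sum_k\mathbb E\min\big\{(X_k-X_k')^2/\ell^2,\,1\big\}\Big)^{-1/2}.\tag{1}$$

Fix $\epsilon\in(0,1)$, let $\eta=1/\lceil16/\epsilon\rceil$, and define the integers
$$w=\frac4\eta,\quad K=\frac{8A^2(w+1)^2}{\eta^2},\quad q=6K,\quad B=\frac{2K^2}\eta+1,\quad M=\frac{3B^2}\eta,\quad \bar a=B+w+1.$$
Each is polynomial in $1/\epsilon$. Put $R(u)=(u/2)^q/q!$. The next lemma is proved in the appendix.

**Lemma 2.** *For each integer $a$ with $|a|\le\bar a$ there is a polynomial $\psi_a$ of degree $q$ such that, for all real $u$,*
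$$\mathbf 1[u\le a-w]-4\eta-4R(u)\ \le\ \psi_a(u)\ \le\ \mathbf 1[u\le a].$$
*Its coefficients are rationals of $\mathrm{poly}(1/\epsilon)$ bits, computable in time $2^{\mathrm{poly}(1/\epsilon)}$.*

A certificate compares the time $e_k$ of task $k$ with a *baseline* $b_k\in D$, in units of a *scale* $\lambda$. Write
$$\frac{e_k-b_k}\lambda=J_k+Y_k,$$
where the integer $J_k$ is obtained by rounding towards zero, so that $|Y_k|<1$. We call $J_k$ the *jump* and $Y_k$ the *residual*, and put $Y=\sum_kY_k$. At a given scale there are at most $|D|^2$ possible jumps. The jumps will be added on a coarse clock with few marks, and the residuals will enter through a polynomial.

**Definition 4.** A *template* consists of:

- a scale $\lambda=2^j/(2w+2)\le2m\max D$, where $j\ge0$ is an integer;
- a set $\Gamma\ni0$ of at most $BM+1$ *marks*, each a sum of at most $B$ possible jumps;
- an integer $\mu\in[-m,m]$;
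- a threshold $a(h)\in\{-\bar a,\dots,\bar a\}\cup\{\bot\}$ for each mark $h$.

**Definition 5.** A *plan* $z$ consists of an assignment, a template, and baselines $b_1,\dots,b_m\in D$ such that
$$\sum_kb_k+\lambda\big(h+\mu+a(h)\big)\le d+\tfrac12\quad\text{for all }h\in\Gamma\text{ with }a(h)\ne\bot.\tag{2}$$
Its *clock* is given by $H_0=0$ and $H_k=\lceil H_{k-1}+J_k\rceil_\Gamma$. Here $\lceil x\rceil_\Gamma$ is the least mark that is at least $x$, or $\infty$ if there is none. Its *certificate* is
$$g_z(e_1,\dots,e_m)=\psi_{a(H_m)}(Y-\mu),$$
with $g_z=0$ if $H_m=\infty$ or $a(H_m)=\bot$.

The set of plans depends only on public information.

**Theorem 2.**

1. *There are $L^{\mathrm{poly}(1/\epsilon)}$ templates, and they can be listed in that time.*
2. *For every plan $z$ and all $e\in D^m$, we have $g_z(e)\le\mathbf 1[\sum_ke_k\le d]$.*
3. *For every assignment $\pi$ and all distributions $f$, some plan $z$ with assignment $\pi$ has $\mathbb E_f[g_z]\ge P(\pi,f)-14\eta$.*

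Part 3 needs two lemmas, which choose the scale and the marks. Fix $\pi$ and $f$. Let $X_k=E_{\pi_k}$, let $b_k\in D$ be a median of $X_k$, and put $X=\sum_kX_k$ and $b=\sum_kb_k$. Jumps and residuals are now evaluated at $e_k=X_k$.

**Lemma 3.** *Some scale $\lambda$ allowed by Definition 4 satisfies*
$$\sum_k\Pr[J_k\ne0]\le K,\qquad\sum_k\mathbb E[Y_k^2]\le K,\qquad\Pr\big[d+\tfrac12-(w+1)\lambda<X\le d\big]\le\eta.$$

*Proof.* Let $\Delta(\lambda)=\sum_k\mathbb E\min\{(X_k-b_k)^2/\lambda^2,1\}$. The largest allowed scale exceeds $m\max D$, so it has $\Delta\le1$. Take the smallest allowed scale with $\Delta(\lambda)\le K$. Both $\mathbf 1[J_k\ne0]$ and $Y_k^2$ are at most $\min\{(X_k-b_k)^2/\lambda^2,1\}$, which gives the first two inequalities.

If $\lambda=1/(2w+2)$, the event in the third inequality is empty. Otherwise $\Delta(\lambda/2)>K$. Since $b_k$ is a median, $\Pr[|X_k-X_k'|\ge x]\ge\frac12\Pr[|X_k-b_k|\ge x]$ for all $x>0$. So the sum in (1), with $\ell=\lambda/2$, exceeds $K/2$. The window in the third inequality is covered by $2(w+1)$ intervals of that length. Its probability is therefore at most $2(w+1)A\sqrt{2/K}=\eta$. ∎

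Fix this scale. By Chebyshev's inequality, every partial sum $Y'=Y_1+\dots+Y_k$ satisfies
$$\Pr\big[|Y'-\mathbb EY'|>B\big]\le K/B^2\le\eta/B.\tag{3}$$

**Lemma 4.** *Some set of marks $\Gamma$ allowed by Definition 4 satisfies, for all real $x$,*
$$\Pr[H_m+Y\le x]\ge\Pr[(X-b)/\lambda\le x]-4\eta.$$

*Proof.* Give task $k$ the weight $\Pr[J_k\ne0]$. Split the tasks greedily into consecutive blocks. Each block is the longest possible run of total weight at most $\eta/K$, or a single task if that task alone is heavier. Any two consecutive blocks together weigh more than $\eta/K$, so the number of blocks is $B'\le B$. Let $\mathcal G$ be the event that no block contains two nonzero jumps. A block with several tasks does so with probability at most the square of its weight. Hence $\Pr[\mathcal G]\ge1-(\eta/K)K=1-\eta$.

We define an auxiliary clock that moves once per block. Let $\hat J_j$ be the first nonzero jump in block $j$, or $0$ if there is none. Put $\hat H_0=0$ and, successively,
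$$U_j=\hat H_{j-1}+\hat J_j,\qquad\hat H_j=\lceil U_j\rceil_{\Gamma_j},$$
where $\Gamma_j$ consists of the quantiles $\min\{y:\Pr[U_j\le y]\ge l/M\}$ for $l=1,\dots,M$. Then $\hat H_j$ is finite almost surely, and
$$\Pr[U_j<\hat H_j=h]\le1/M\quad\text{for every }h\in\Gamma_j.\tag{4}$$
Each element of $\Gamma_j$ is a sum of $j$ possible jumps. So $\Gamma=\{0\}\cup\bigcup_j\Gamma_j$ is allowed.

Let $Z_j=\hat H_j+\sum_{l>j}\hat J_l+Y$. To bound $\Pr[Z_{j-1}\le x<Z_j]$, condition on the times after block $j$, which are independent of the earlier ones. The event becomes
$$U_j\le x'-Y'<\hat H_j,$$
where $x'$ is a constant and $Y'$ is the sum of the residuals up to the end of block $j$. Since $U_j$ is an integer, this implies that $U_j<\hat H_j$ and that $\hat H_j$ is the least element of $\Gamma_j$ that is at least $\lfloor x'-Y'\rfloor$. When $|Y'-\mathbb EY'|\le B$, this floor lies in a fixed set of $2B+1$ integers. By (3) and (4),
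$$\Pr[Z_{j-1}\le x<Z_j]\le\frac{2B+1}M+\frac\eta B\le\frac{2\eta}B.$$
Summing over the blocks gives $\Pr[Z_{B'}\le x]\ge\Pr[Z_0\le x]-2\eta$.

On $\mathcal G$ we have $Z_0=(X-b)/\lambda$. Also, on $\mathcal G$ the real clock at the end of block $j$ is at most $\hat H_j$, by induction on $j$. Indeed, a zero jump leaves the real clock unchanged, and at the block's only nonzero jump it rounds up to the larger set $\Gamma\supseteq\Gamma_j$. So $H_m+Y\le Z_{B'}$ on $\mathcal G$. Each of these two uses of $\mathcal G$ loses at most $\eta$. ∎

*Proof of Theorem 2.* There are polynomially many scales and values of $\mu$. At each scale there are at most $|D|^{2B}$ candidate marks, of which at most $BM+1$ are chosen and given thresholds. This proves part 1.

For part 2, Lemma 2 gives $g_z\le1$. If $g_z(e)>0$, then $H_m$ is finite, $a(H_m)\ne\bot$ and $Y-\mu\le a(H_m)$. The clock only rounds up, so $\sum_kJ_k\le H_m$. By (2),
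$$\sum_ke_k=\sum_kb_k+\lambda\Big(\sum_kJ_k+Y\Big)\le\sum_kb_k+\lambda\big(H_m+\mu+a(H_m)\big)\le d+\tfrac12.$$
The times are integers, so the deadline is met.

For part 3, take the baselines, scale and marks chosen above. Put $\mu=\lfloor\mathbb EY\rfloor$ and $t=\lfloor(d+\frac12-b)/\lambda\rfloor$. Let $a(h)=\min\{\bar a,\,t-h-\mu\}$ if this number is at least $-\bar a$, and $a(h)=\bot$ otherwise. Then (2) holds, so we have a plan $z$.

Let $u=Y-\mu$, and let $\mathcal F$ be the event that $H_m+Y\le t-w$ and $|u|\le B+1$. Since $b+\lambda(t-w)>d+\frac12-(w+1)\lambda$, Lemma 3 gives
$$\Pr[(X-b)/\lambda\le t-w]\ge P(\pi,f)-\eta.$$
With Lemma 4 and (3), we get $\Pr[\mathcal F]\ge P(\pi,f)-6\eta$. On $\mathcal F$, both $\bar a$ and $t-H_m-\mu$ are at least $u+w\ge-\bar a$. Hence $a(H_m)\ne\bot$ and $u\le a(H_m)-w$ on $\mathcal F$. By Lemma 2, at every outcome,
$$g_z\ge\mathbf 1[\mathcal F]-4\eta-4R(u).$$

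It remains to bound $\mathbb E R(u)$. For $|y|\le2$ we have $e^y\le1+y+2y^2$. Apply this to the independent variables $\pm(Y_k-\mathbb EY_k)$, whose variances sum to at most $K$. It gives $\mathbb Ee^{\pm u}\le e^{1+2K}$. As $q$ is even,
$$\mathbb ER(u)\le2^{-q}\,\mathbb E\cosh u\le2^{-6K}e^{3K}\le2^{-K}\le\eta.$$
Therefore $\mathbb E[g_z]\ge P(\pi,f)-14\eta$. ∎

## Finding the Best Certificate

Let $p=n|D|$ and $\delta=\eta/m$. For every pair $(i,b)\in N\times D$, draw an independent *offset* $r_{i,b}$ uniformly from $\{0,1,\dots,2^p-1\}\cdot\delta2^{-p}$. The *score* of a plan $z$ with assignment $\pi$ is
$$G(z,\theta)=\mathbb E_f[g_z]-\sum_k\big(c_{\pi_k}+r_{\pi_k,b_k}\big).$$
We add an *empty plan*, which cancels the project and has score $0$. Let $v_r(S,\theta)$ be the highest score of a plan that uses only members of $S$.

By Theorem 2, the score of a plan never exceeds its welfare. The offsets of a plan sum to at most $\eta$. So for all $r$, $S$ and $\theta$,
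$$v(S,\theta)-15\eta\le v_r(S,\theta)\le v(S,\theta).\tag{5}$$
Because the times are independent, the score is affine in each player's distribution:
$$\sum_{e\in D}f_i(e)\,G\big(z,((f_i^e,0),\theta_{-i})\big)=G\big(z,((f_i,0),\theta_{-i})\big).\tag{6}$$

**Theorem 3.** *For every $S$ and $\theta$, a plan attaining $v_r(S,\theta)$ can be computed exactly for every $r$, in time whose expectation over $r$ is $L^{\mathrm{poly}(1/\epsilon)}$.*

We first show that the score can be optimised to any inverse polynomial accuracy. By Lemma 1, this is NP-hard for the success probability. A *prefix* specifies a player in $S$ and a baseline for each of the first $k$ tasks, for some $0\le k\le m$.

**Lemma 5.** *There is an integer $\kappa=\mathrm{poly}(1/\epsilon)$ with the following property. Given $S$, $\theta$, $r$, a template, a prefix and $\zeta\in(0,1]$, in time $(L/\zeta)^\kappa$ one can either report that no plan of $S$ with this template extends the prefix, or find one whose score is within $\zeta$ of the best such plan. The score of any plan can be computed exactly in time $L^\kappa$.*

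*Proof.* The *signature* of a prefix of length $k$ is the vector of numbers
$$\mathbb E\big[\mathbf 1[H_k=h]\,(Y_1+\dots+Y_k)^j\big],\qquad h\in\Gamma,\ 0\le j\le q,$$
together with the sum of its costs and offsets. It has $C=|\Gamma|(q+1)+1$ entries. By independence and the binomial theorem, the signature after one more task can be computed exactly from the previous signature, with numbers of polynomial length.

Fix the choices for the remaining tasks. If $H_k=\infty$, the certificate is zero. Given $H_k=h\in\Gamma$ and $Y_1+\dots+Y_k=y$, its expectation is a polynomial in $y$ of degree at most $q$. The coefficients are bounded by some $\Lambda=L^{\mathrm{poly}(1/\epsilon)}$, because $|\mu|\le m$ and the remaining residuals sum to at most $m$ in absolute value. So the score is a linear function of the signature, with coefficients bounded by $\Lambda$. Taking $k=m$ gives exact evaluation.

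For the optimisation, note that the first $C-1$ entries are bounded by $m^q$, so $|\mathbb E g_z|\le C\Lambda m^q$. Discard from each remaining task every player whose cost exceeds the least available cost for that task by more than $2C\Lambda m^q+1$. Replacing such a player by the cheapest one raises the score and preserves (2). Now the last entry, too, varies within an interval of length $L^{\mathrm{poly}(1/\epsilon)}$ at each stage.

Divide the signature space into boxes of side $\zeta/(mC\Lambda)$. Extend the given prefix one task at a time, in all possible ways. After each task, keep from each box only one prefix, with the least sum of baselines. Replacing a prefix by the one kept in its box preserves (2), and changes the score of each completion by at most $\zeta/m$. Hence, if a plan extending the given prefix exists, some survivor at the end satisfies (2) and is within $\zeta$ of the best. At each stage only $(L/\zeta)^{\mathrm{poly}(1/\epsilon)}$ boxes can be occupied. ∎

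*Proof of Theorem 3.* We solve the problem separately for each template and compare the results with the empty plan. Fix a template for which $S$ has a plan, and let $G^*$ be its best score. Identify each plan with its set of pairs $(\pi_k,b_k)$, a subset of the $p$-element set $N\times D$. Let $s=\kappa+1$.

The algorithm works in rounds $l=1,\dots,p$, with accuracy $\zeta=\delta2^{-l}$ in round $l$. For a prefix $x$, let $\hat G(x)$ be the score returned by Lemma 5, or $-\infty$ if there is no extension. Grow prefixes one task at a time, retaining those with
$$\hat G(x)\ge\hat G(\text{empty prefix})-\zeta.$$
If more than $(p+1)^s$ prefixes of one length are retained, abandon the round. Otherwise, output the best retained complete plan and stop. If all $p$ rounds are abandoned, examine all of the at most $2^p$ plans.

Every prefix of an optimal plan has $\hat G\ge G^*-\zeta$ and is retained. So the output is always optimal.

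Let $\mathcal Z_l$ be the family of plans with score at least $G^*-2\zeta$. Every retained prefix extends to a member of $\mathcal Z_l$. So round $l$ is abandoned only if $|\mathcal Z_l|>(p+1)^s$. The Sauer–Shelah lemma (Sauer 1972) states that a family of more than $\sum_{j<s}\binom pj$ subsets of a $p$-element set *shatters* some set $I$ of size $s$: every subset of $I$ is the intersection of $I$ with a member of the family.

Fix $I$ and condition on the offsets outside $I$. For $I'\subseteq I$, let $\beta(I')$ be the best score of a plan that meets $I$ exactly in $I'$, computed with the offsets in $I$ set to zero. These numbers are now fixed. If $\mathcal Z_l$ shatters $I$, then $\beta(\emptyset)$ and each $\beta(\{y\})-r_y$, for $y\in I$, lie in $[G^*-2\zeta,G^*]$. Thus each of the $s$ independent offsets $r_y$ lies in a fixed interval of length $4\zeta$. For one offset this has probability at most $4\cdot2^{-l}+2^{-p}\le5\cdot2^{-l}$. A union bound over $I$ gives
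$$\Pr[\text{round }l\text{ is abandoned}]\le(5p\,2^{-l})^s.$$

Round $l$ takes time $L^{\mathrm{poly}(1/\epsilon)}2^{l\kappa}$ and is reached with probability at most $(10p\,2^{-l})^{\kappa+1}$. These products sum to $L^{\mathrm{poly}(1/\epsilon)}$. The exhaustive search takes time $2^pL^{\mathrm{poly}(1/\epsilon)}$ and is reached with probability at most $(5p\,2^{-p})^s$, so its expected cost obeys the same bound. ∎

## Truthful Shapley Value with Certificates

In this section we work in the cost-free model and write $f$ for $\theta$. Zhao et al. (2019) observed that a player who is not assigned cannot be verified, and they paid such players a bonus. Here every player is assigned with a small probability, which removes the need for a bonus.

> **Shapley Value with Certificates (SVC)**
>
> Given the reports $f'$, draw the offsets $r$ and a uniformly random order of the players. Let $S_i$ be the set of players before $i$.
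>
> - Compute a highest-scoring plan $z$ for $N$, and a highest-scoring plan $z_i$ for each $S_i\cup\{i\}$.
> - With probability $1-\eta$, follow $z$. With probability $\eta$, give each task to a uniformly random member of its group. Let $\alpha_i>0$ be the probability that this lottery assigns $i$, and let $I_i$ indicate whether it does.
> - Pay player $i$
> $$x_i=(1-\eta)\Big[G(z_i,f')-v_r(S_i,f')+\frac{I_i}{\alpha_i}\Big(G\big(z_i,(f_i^{e_i},f'_{-i})\big)-G(z_i,f')\Big)\Big].$$
> The last term is zero when $I_i=0$, so only observed times are used.

Define the game $\bar v(S)=(1-\eta)\,\mathbb E_r[v_r(S)]$.

**Theorem 4.** *In the cost-free model, SVC is incentive compatible and individually rational, and runs in expected time $L^{\mathrm{poly}(1/\epsilon)}$. Under truthful reports:*

1. *The expected reward of each player $i$ is exactly $\mathrm{Sh}_i(\bar v)$. The game $\bar v$ is monotone and satisfies $v(S)-\epsilon\le\bar v(S)\le v(S)$ for all $S$. In particular, $|\mathrm{Sh}_i(\bar v)-\mathrm{Sh}_i(v)|\le\epsilon$.*
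2. *The rewards and the assignment satisfy*
$$v(N)-\epsilon\ \le\ \mathbb E\sum_ix_i\ \le\ \Pr[\text{the deadline is met}].$$
3. *Every null player of $v$ has expected reward zero. Two players of one group with the same distribution have equal expected rewards.*

*Proof.* Fix the offsets, the order and all reports, and let $f_i$ be the true distribution of $i$. Since $\mathbb E[I_i]=\alpha_i$, equation (6) shows that her expected reward is
$$(1-\eta)\big[G(z_i,(f_i,f'_{-i}))-v_r(S_i,f')\big].\tag{7}$$
The second term does not depend on her report. The first depends on it only through $z_i$, which is always a plan of $S_i\cup\{i\}$. So the first term is at most $v_r(S_i\cup\{i\},(f_i,f'_{-i}))$, with equality when she reports $f_i$. This proves incentive compatibility. The game $v_r$ is monotone, so (7) is nonnegative for a truthful player. The running time follows from $n+1$ applications of Theorem 3 and the exact evaluation in Lemma 5.

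Under truthful reports, (7) is the marginal contribution of $i$ in the game $(1-\eta)v_r$. Averaging over the order and the offsets gives $\mathrm{Sh}_i(\bar v)$. By (5), the game $v-\bar v$ takes values in $[0,16\eta]\subseteq[0,\epsilon]$. Its marginal contributions therefore lie in $[-\epsilon,\epsilon]$, which proves part 1.

The expected rewards sum to $\bar v(N)\ge v(N)-\epsilon$. The plan $z$ succeeds with probability at least its score $v_r(N)$, and it is followed with probability $1-\eta$. So the deadline is met with probability at least $\bar v(N)$, which proves part 2.

Let $i$ be null in $v$, and consider an assignment that uses her. Its other members cannot cover all the tasks, so they are worth zero. Hence the assignment has success probability zero. Every plan using $i$ then has score at most zero, so she is null in every $v_r$. Finally, exchanging two identical players of one group together with their offsets preserves all scores and the law of $r$. They are therefore symmetric in $\bar v$. ∎

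When there are no costs, paying nothing is trivially truthful. The point of Theorem 4 is that almost the whole value is distributed, and that it is distributed by the Shapley formula of a single game.

## The VCG with Certificates

We now let the costs be private as well. The next mechanism always follows the best plan, so its only randomness is in the offsets.

> **VCG with Certificates (VCGC)**
>
> Given the reports $\theta'$, draw the offsets $r$. Compute a highest-scoring plan $z$ for $N$ and follow it.
>
> - If player $i$ is assigned and takes time $e_i$, pay her
> $$x_i=G\big(z,((f_i^{e_i},0),\theta'_{-i})\big)-v_r(N\setminus\{i\},\theta').$$
> - Otherwise, pay her $x_i=0$.

**Theorem 5.** *With private distributions and private costs, VCGC is universally incentive compatible and individually rational, and runs in expected time $L^{\mathrm{poly}(1/\epsilon)}$. Under truthful reports and for every draw of the offsets, its welfare is at least $v(N)-\epsilon$, and the expected utility of each player $i$ is within $\epsilon$ of $v(N)-v(N\setminus\{i\})$.*

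*Proof.* Fix $r$ and the reports. We claim that the expected utility of player $i$, with true type $\theta_i$, is
$$G\big(z,(\theta_i,\theta'_{-i})\big)-v_r(N\setminus\{i\},\theta').\tag{8}$$
If she is assigned, this follows from (6) after subtracting her true cost. If she is not assigned, the score of $z$ does not depend on her type, and $z$ is also a best plan for $N\setminus\{i\}$. Then (8) is zero, as claimed.

Her report affects (8) only through $z$. A truthful report makes $z$ maximise the first term over all plans, so it is optimal for her. Her utility is then
$$v_r(N,(\theta_i,\theta'_{-i}))-v_r(N\setminus\{i\},\theta')\ge0.$$
When everyone is truthful, the welfare of $z$ is at least its score $v_r(N)$. Both approximation claims now follow from (5). The running time follows from at most $m+1$ applications of Theorem 3. ∎

Like VCGEV, this mechanism may pay out more than the project earns. Neither of our mechanisms conflicts with Theorem 1, because they maximise the score and not the welfare.

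## Conclusion

For task allocation under a deadline with independent private execution times, exact truthfulness is compatible with an additive approximation scheme that runs in expected polynomial time. This holds with Shapley rewards and no expected deficit in the cost-free model, and with VCG rewards when costs are private. Range restriction cannot achieve such an approximation unless NP = RP. Execution verification makes it possible, because it lets the designer choose which function of the execution times to reward.

The results are theoretical, and the exponent in the running time is large. The error is additive, so the comparison with the true Shapley value says little about shares much smaller than $\epsilon$. Realised rewards can be large and negative. We have also treated execution times as outside the players' control, and certificates need not be monotone in them. A player who could idle would gain at most $\epsilon$ in expectation, since slowing down cannot raise $v$ and every score is at most $v$.

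It remains open whether this gain can be removed, whether the mechanisms can run in worst-case polynomial time, and what can be achieved with nonnegative rewards.

## Appendix: Proofs

*Proof of Lemma 1.* Call a player's time minus one her *excess*. The deadline is met exactly when the total excess is at most $2T+1$. Orient and number the edges, and give edge $l$ the two indices $j=2l-1$ and $j=2l$, so that $j\le2s^2$. For a player on side $a\in\{0,1\}$, let $a_j=a$ if $j$ is odd and $a_j=1-a$ if $j$ is even. With $\rho=1/(20s^2)$, her excess is:

- the *high* value $T+3j+a_j$ with probability $\rho$, for each index $j$ of an edge leaving her vertex;
- the *low* value $T-3j+a_j$ with probability $\rho$, for each index $j$ of an edge entering her vertex;
- zero with probability $1-2s\rho$;
- $2T+2$ with the remaining probability.

All $s$ excesses are zero with probability at least $1-2s^2\rho=0.9$. An excess of $2T+2$ always causes failure. So do three high or low excesses, as $3(T-6s^2)>2T+1$. A single high or low excess does not.

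Now suppose there are exactly two nonzero excesses, each high or low. Every such pattern has probability $\gamma=\rho^2(1-2s\rho)^{s-2}\ge0.9\rho^2\ge1/(500s^4)$. Two high excesses fail and two low ones succeed. A high excess of index $j$ and a low one of index $j'$ succeed if $j<j'$ and fail if $j>j'$.

Only the case $j=j'$ depends on the assignment. It involves the two ends of one edge, with sides $a$ and $a'$. The odd index succeeds when $a+a'\le1$, and the even index succeeds when $a+a'\ge1$. So an edge contributes $2\gamma$ if it is cut and $\gamma$ otherwise. ∎

*Proof of Lemma 2.* The Fejér kernel
$$\varphi(u)=\frac1{2\pi}\int_{-1/2}^{1/2}(1-2|x|)\cos(xu)\,dx=\frac{2(1-\cos(u/2))}{\pi u^2}$$
is a symmetric probability density. Its mass beyond $w/2$ is at most $8/(\pi w)\le\eta$. Hence $F(u)=\int_{u-a+w/2}^\infty\varphi$ satisfies
$$\mathbf 1[u\le a-w]-\eta\le F(u)\le\mathbf 1[u\le a]+\eta.$$
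Differentiating under the integral that defines $\varphi$ gives $|F^{(q)}|\le2^{-q}$ everywhere. So the Taylor polynomial of $F$ at $0$, of degree $q-1$, differs from $F(u)$ by at most $R(u)$.

Round each of its coefficients to a rational, with error at most $\eta2^{-q}/(q\cdot q!)$. This changes its value by at most $\eta2^{-q}\max\{1,u^q\}/q!\le\eta+R(u)$. The rounded polynomial $\hat F$ thus satisfies $|\hat F-F|\le\eta+2R$. Put $\psi_a=\hat F-2\eta-2R$. Then
$$F-3\eta-4R\le\psi_a\le F-\eta,$$
which gives both inequalities.

Finally, $F(0)=\frac12-\int_0^{w/2-a}\varphi$, and the derivatives of $F$ at $0$ are integrals of explicit Lipschitz functions over $[-\frac12,\frac12]$. Riemann sums reach the required accuracy in time $2^{\mathrm{poly}(1/\epsilon)}$. ∎
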